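# Batch-Size Exponents from Network Smoothness: Sharp Scaling Laws for SGDM and AdamW on Well-Conditioned Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the μ-Kurdyka–Łojasiewicz (KŁ) condition, current theory predicts a loss gap $T^{-1/3}$ after $T$ tokens and prescribes a batch size $T^{2/3}$. We show that both exponents change when the objective is a convex loss of the outputs of a network whose Jacobian is well conditioned and $\gamma$-Hölder, $0<\gamma\le1$. We analyze `SGDM`, and `AdamW` with a fixed stability constant, using constant hyperparameters. We assume a smooth objective, sub-Gaussian noise, and iterates that stay where the assumptions hold.

Up to logarithms, and with dimension-free constants, the last iterate attains gap $T^{-(1+\gamma)/(3+\gamma)}$ at batch size $T^{2/(3+\gamma)}$. For a Lipschitz Jacobian both exponents equal $1/2$. For every KŁ exponent above $1/2$, the loss exponent $a$ and the batch exponent $b$ satisfy
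$$b=\max\Big\{a,\ \frac{1+a}{2+\gamma}\Big\}.$$
We prove matching lower bounds for these optimizers at learning rates below a constant threshold. For `SGDM`, one fixed two-parameter problem with Gaussian noise follows the law at all budgets.

## 1 Introduction

We determine how the batch size should grow with the token budget when the objective has the form $f(x)=F(z(x))$, with $F$ a convex loss and $z$ a well-conditioned network. A run with $T$ tokens and $B$ tokens per batch makes $K=\lfloor T/B\rfloor$ updates. The tuned loss gap decays as $T^{-a}$, and the largest batch that retains this rate grows as $T^b$. We seek $a$ and $b$.

Two theories give different answers. For smooth convex objectives, the classical analysis of SGD gives $a=b=1/2$, but networks are not convex in their parameters. Islamov et al. (2026) and Anonymous (2027) assume instead the μ-KŁ condition $\|\nabla f\|\ge\mu(f-f^\star)$. They obtain the BST rule $a=1/3$, $b=2/3$, and the latter work proves a matching lower bound for zero-respecting methods.

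To justify μ-KŁ for linear networks and in the neural tangent kernel (NTK) regime, Anonymous (2027) uses a convex loss and a lower bound on the singular values of the Jacobian. This structure is then dropped from the convergence analysis. We keep it. If the Jacobian is $\gamma$-Hölder and $\|\nabla f\|\ge\mu(f-f^\star)^\theta$ with $\theta>1/2$, the worst-case gap of `SGDM` at a small enough learning rate $\eta$ is, up to logarithms,
$$
\Big(\frac{B}{\eta T}\Big)^{1/(2\theta-1)}+\Big(\frac{\eta}{B}\Big)^{\omega},
\qquad \omega:=\min\Big\{1,\frac{1+\gamma}{2\theta}\Big\},\tag{1}
$$
whenever both terms are small. The regularity of the network thus sets the noise floor. BST is the limit $\theta=1$, $\gamma\to0$.

Under the assumptions of Section 3, we contribute the following.

1. **Convergence analysis.** We prove the upper bound (1) for the last iterate of `SGDM`. For `AdamW` with a fixed stability constant there is one extra term, which is harmless at a constant learning rate (Theorem 1).
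2. **Lower bounds.** For each $(\gamma,\theta)$, one problem on $\mathbb R^2$ matches (1) for `SGDM` at all budgets. An embedding of it gives the same lower bound for `AdamW` up to any prescribed budget (Theorem 2).
3. **Scaling rules.** The optimal rate requires $\eta/B$ to be of order $T^{-b}$. At the largest such batch, the learning rate is constant (Corollaries 1 and 2).

**Table 1:** Loss and batch exponents, up to logarithms.

| Setting | $a$ | $b$ |
|---|---|---|
| μ-KŁ alone (Anonymous, 2027) | $1/3$ | $2/3$ |
| SGD under hidden convexity (Fatkhullin et al., 2024) | $1/3$ | – |
| $\theta=1$, $\gamma$-Hölder Jacobian **[Ours]** | $\frac{1+\gamma}{3+\gamma}$ | $\frac2{3+\gamma}$ |
| $\theta=1$, Lipschitz Jacobian **[Ours]** | $1/2$ | $1/2$ |
| $\theta\ge1$, Lipschitz Jacobian **[Ours]** | $\frac1{3\theta-1}$ | $\frac{1+a}3$ |

## 2 Related Works

**Empirical Scaling Laws.** The `AdamW` batch exponents collected by Anonymous (2027, Table 1) include $0.383$, $0.460$, $0.566$ and $0.571$. At $a=1/3$, our relation gives values in $[4/9,2/3)$, with $4/9$ for smooth networks. This is only a numerical comparison, since we do not show that Transformers satisfy our assumptions. The decay $T^{-1/3}$ observed in that work under $B\propto T^{2/3}$ does not identify $b$: for $\theta=1$, the first term of (1) produces it for every $\gamma$.

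**Gradient Domination and Lower Bounds.** With a KŁ exponent $\theta\in[1/2,1]$ and no further structure, SGD attains $a=1/(4\theta-1)$ (Fatkhullin et al., 2022), which is optimal (Masiha et al., 2026). Our exponent is strictly larger for every $\gamma>0$.

**Hidden Convexity.** For a convex function composed with an invertible map, Fatkhullin et al. (2024) bound the sample cost of projected SGD, with or without momentum, by $\tilde O(\varepsilon^{-3})$. Ghai et al. (2022) and Barakat et al. (2026) prove online regret bounds under a compatibility condition on the map.

Closest to our work, Tyurin et al. (2026) report an epoch-based method that uses $\tilde O(\varepsilon^{-2})$ samples when the map is a homeomorphism with Lipschitz Jacobian. Their result allows nonsmooth losses and needs only second moments. We obtain this rate for the last iterate of the unmodified optimizers, and our network need not be invertible. To our knowledge, the sharp laws for general $(\gamma,\theta)$ are new.

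**Proof Techniques.** We use the following known tools:

- invexity-type vector fields (Hanson, 1981);
- virtual iterates for momentum (Ghadimi et al., 2015);
- bisection of Riemann sums (Young, 1936; Gubinelli, 2004);
- comparison with earlier iterates to control the last one (Shamir & Zhang, 2013).

Our hard instance exploits the drift of noisy training toward flatter regions (Blanc et al., 2020). Liu et al. (2025) discuss how this drift can stall progress along a valley.

## 3 Problem Formulation, Notation, and Assumptions

**Notation.** Norms are Euclidean or operator norms, and $f^\star=\inf f>-\infty$. Let $g_k=\nabla f(x_k)+\xi_k$ and $m_{-1}=v_{-1}=0$. Both optimizers take the form
$$
m_k=(1-\alpha)m_{k-1}+\alpha g_k,\qquad v_k=(1-\beta)v_{k-1}+\beta\, g_k\odot g_k,
$$
$$
x_{k+1}=(1-\eta\lambda)x_k-\eta P_km_k .
$$
`SGDM` has $P_k=I$. `AdamW` has $P_k=\operatorname{diag}\big(\nu/(\nu+\sqrt{v_k})\big)$, which is the algorithm of Anonymous (2027) with learning rate $\eta\nu$ and weight decay $\lambda/\nu$. The parameters $\alpha,\beta\in(0,1]$ and $\nu>0$ are fixed. We take $T\ge3$ and $1\le B\le T$. The symbols $\lesssim,\gtrsim,\cong$ hide constants and powers of $\log T$.

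**Assumptions.** Let $\mathcal X\subseteq\mathbb R^d$ be convex, and let $\Gamma\ge1$, $\theta>1/2$, $\gamma\in(0,1]$ and $\sigma>0$.

**Assumption 1.** *On $\mathcal X$, the gradient $\nabla f$ is $\Gamma$-Lipschitz and has norm at most $\Gamma$.*

**Assumption 2.** *On $\mathcal X$, we have $\|\nabla f\|\ge\Gamma^{-1}(f-f^\star)^\theta$.*

**Assumption 3.** *Conditionally on the past, $\mathbb E\,\xi_k=0$ and $\mathbb E\exp(B\|\xi_k\|^2/\sigma^2)\le2$.*

**Assumption 4.** *We have $f=F\circ z$ with $F$ convex and differentiable. For $x,x'\in\mathcal X$, the Jacobian $J$ of $z$ satisfies*
$$
\Gamma^{-2}I\preceq J(x)J(x)^\top\preceq\Gamma^2I,\qquad \|J(x)-J(x')\|\le\Gamma\|x-x'\|^\gamma .
$$

The μ-KŁ condition is the case $\theta=1$. Assumption 3 holds for averages of $B$ independent per-token gradients with bounded noise.

Assumption 4 holds with $\gamma=1$ on bounded convex subsets of the linear-network and NTK regions of Anonymous (2027, Sections F.1 and F.4). It does not require lazy training, since the kernel $JJ^\top$ may change by constant factors. The output space may carry any fixed inner product.

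Given $\bar\lambda\ge0$, we call a run *contained* if, for all $k\le K$, the unit ball around $x_k$ lies in $\mathcal X$ and $\lambda\|x_k\|\le\bar\lambda$.

### 3.1 Main Challenges of Our Approach

**Why the convex proof fails.** The convex analysis rests on $\langle\nabla f(x),x-y\rangle\ge f(x)-f(y)$. Under Assumption 4, this holds only after adding a correction $R_y(x)$ to $x-y$. The correction need not be a gradient field, so its contributions along the trajectory do not telescope. Bounding them one at a time loses a power of $T$.

**Trajectories are diffusive.** We treat these contributions as a line integral and bound it by the displacements of the trajectory at all dyadic time scales. Conversely, the corrected convex inequality shows that displacements are nearly diffusive unless the loss falls. An induction on the length of the time interval establishes both bounds together.

## 4 Convergence Analysis and Scaling Rule

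Let $\tau:=\eta\sigma^2/B$. Put $\zeta:=\bar\lambda$ for `SGDM` and $\zeta:=\bar\lambda+\sigma^2/B$ for `AdamW`.

**Theorem 1.** *Let Assumptions 1–4 hold. There are $\eta_0,c,C>0$, depending only on $\Gamma,\gamma,\theta,\alpha$, and on $\beta,\nu$ for `AdamW`, with the following property. Let $\delta\in(0,1)$, $\ell=\log(T/\delta)$, $0<\eta\le\eta_0$ and $(\tau+\zeta)\ell\le c$. With probability at least $1-\delta$, either the run is not contained or*
$$
f(x_K)-f^\star\le C(\eta K)^{-1/(2\theta-1)}+C\ell^6\big(\tau^\omega+\zeta^{1/\theta}\big).
$$

The proof is in Appendix A. Balancing the terms leads to the exponents
$$
b:=\frac1{1+\omega(2\theta-1)},\qquad a:=\omega b .\tag{2}
$$

**Corollary 1.** *In the setting of Theorem 1, fix $\eta\le\eta_0$ and $\delta$, and take $B=\lceil T^b\rceil$ and $\bar\lambda\le T^{-a\theta}$. For large $T$, the bound of Theorem 1 is $\lesssim T^{-a}$ for both optimizers. The exponents satisfy $b=\max\{a,(1+a)/(2+\gamma)\}$.*

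For $\theta=\gamma=1$, a gap $\varepsilon$ therefore costs $\tilde O(\varepsilon^{-2})$ tokens, compared with $\varepsilon^{-3}$ under BST. Both rules use about $1/\varepsilon$ steps. The token cost $\varepsilon^{-2}$ is necessary even for convex problems (Nemirovski & Yudin, 1983).

## 5 Lower Bounds for Well-Conditioned Networks

**Theorem 2.** *For every $\gamma\in(0,1]$ and $\theta>1/2$, there are a constant $c>0$ and a problem on $\mathbb R^2$ with additive Gaussian noise that satisfies Assumptions 1–4 with $\Gamma=\Gamma(\gamma,\theta)$ and has the following property. For all $T$ and $B$, all $0<\eta\le\alpha/(32\theta)$ and all $\lambda\in[0,1]$, `SGDM` started at $0$ satisfies, with probability at least $3/4$,*
$$
f(x_K)-f^\star\ge c\,(1+\eta K)^{-1/(2\theta-1)}+c\min\{\tau,(\log T)^{-2/\gamma}\}^{\omega}.\tag{3}
$$
*If $\lambda=0$ and $\tau\log T\le c$, the run is contained on the same event.*

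*For every $T_{\max}$, the same statements hold for `AdamW` at all $T\le T_{\max}$, after embedding the problem in a sufficiently large dimension with the same $\Gamma$.*

The instance does not depend on $\eta$, $B$ or $\lambda$, so tuning them on the instance itself cannot avoid (3). Its noise is Gaussian, and for $\theta=1$ its loss exponent tends to $1/3$ as $\gamma\to0$. Light tails alone therefore do not account for the improvement over BST.

**Corollary 2.** *On these problems and in this hyperparameter range, every choice has gap $\gtrsim T^{-a}$ with probability at least $3/4$. Attaining gap $\lesssim T^{-a}$ with probability above $1/4$ requires $\eta/B\cong T^{-b}$, and hence $B\lesssim T^b$. For $\theta=1$, the batch size $B\propto T^{2/3}$ gives gap $\gtrsim T^{-1/3}$.*

## 6 Conclusion and Future Work

For convex losses on well-conditioned networks, the KŁ exponent and the regularity of the Jacobian together determine the worst-case scaling law of `SGDM` and `AdamW`. The constant learning rate of the BST rule remains valid. Under μ-KŁ, its batch size is too large by a power of $T$ for every $\gamma>0$.

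We leave open heavy-tailed noise, learning-rate schedules, and Jacobians that degenerate during training. Our `AdamW` constants depend on $\nu$, as do those of Anonymous (2027), so the limit $\nu\to0$ is not covered.

# Appendix

## A Convergence Analysis of SGDM and AdamW

Constants $c,C$ depend only on the parameters listed in Theorem 1 and may change between lines. For `SGDM`, set $\beta=\alpha$. Write $\bar\gamma=(1+\gamma)/2$. Assumptions 1 and 2 give $f-f^\star\le C$ on $\mathcal X$.

### A.1 Auxiliary Lemmas

Let $J^+=J^\top(JJ^\top)^{-1}$. For $x,y\in\mathcal X$, define
$$
R_y(x)=J(x)^+\big[z(x)-z(y)-J(x)(x-y)\big],\qquad U_y(x)=x-y+R_y(x).
$$

**Lemma 1 (Corrected convexity).** *We have $\langle\nabla f(x),U_y(x)\rangle\ge f(x)-f(y)$. If $x,x'\in\mathcal X$ are within distance $D$ of $y$, then*
$$
\|R_y(x)\|\le C\min\{D,D^{1+\gamma}\},\qquad\|R_y(x)-R_y(x')\|\le CD\|x-x'\|^\gamma .
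$$

*Proof.* Since $J(x)U_y(x)=z(x)-z(y)$, the first claim is the convexity of $F$.

The bracket in $R_y(x)$ has norm at most $\min\{2\Gamma D,\Gamma D^{1+\gamma}\}$. The brackets at $x$ and $x'$ differ by
$$
\big[z(x)-z(x')-J(x)(x-x')\big]+(J(x')-J(x))(x'-y),
$$
which has norm at most $3\Gamma D\|x-x'\|^\gamma$. Finally, $\|J^+\|\le\Gamma$. The identity $A^{-1}-A'^{-1}=A^{-1}(A'-A)A'^{-1}$, applied to $JJ^\top$, gives $\|J(x)^+-J(x')^+\|\le C\|x-x'\|^\gamma$. ∎

**Lemma 2 (Noise).** *Let $s=C\sigma\sqrt{\ell/B}$ with $C$ large. Fix at most $4T$ sequences $(V_k)_{k\ge k_0}$, each with its own deterministic start $k_0$, such that $V_k$ is determined before $\xi_k$ is drawn. With probability at least $1-\delta$, for all these sequences and all indices within the run,*
$$
\|\xi_k\|\le s,\qquad\Big\|\sum_{l=k}^{k+n-1}\xi_l\Big\|\le3s\sqrt n,\qquad
\Big|\sum_{l=k_0}^{k_0+n-1}\langle V_l,\xi_l\rangle\Big|\le s\sqrt n\max_{k_0\le l<k_0+n}\|V_l\| .
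$$

*Proof.* The first bound follows from Markov's inequality and a union bound.

For the third, let $M_l=\max_{k_0\le k\le l}\|V_k\|$, with $0/0=0$. The variables $\langle V_l/M_l,\xi_l\rangle$ are sub-Gaussian martingale differences with parameter $O(\sigma/\sqrt B)$. By Azuma's inequality and a union bound, all their initial sums of length $n$ are at most $s\sqrt n/2$ in absolute value. Summation by parts against the nondecreasing weights $M_l$ gives the claim.

For the second, add to the family the at most $T$ sequences $V_l=\xi_k+\dots+\xi_{l-1}$. Let $M$ be the largest norm among the first $n$ partial sums. Expanding its square gives $M^2\le2Ms\sqrt n+ns^2$, so $M\le3s\sqrt n$. ∎

**Blocks.** Put $\hat\zeta=\bar\lambda$ for `SGDM` and $\hat\zeta=\bar\lambda+s^2$ for `AdamW`. Let $\hat\tau=\eta s^2+\hat\zeta^2$.

Let $t_*$ be a small constant, fixed in Lemma 3. Take $\eta_0=t_*^2$, and take $c$ in Theorem 1 so small that $\hat\tau\le t_*^4$. In particular, $s\le t_*$ for `AdamW`.

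Let $n_0=\lceil t_*/\eta\rceil$, $t_0=\eta n_0\in[t_*,2t_*]$ and $\bar K=\lfloor K/n_0\rfloor$. For $0\le j\le\bar K$, block $j$ consists of the indices $jn_0\le k\le\min\{(j+1)n_0,K\}$.

The virtual iterates $\tilde x_k=x_k-\eta\frac{1-\alpha}\alpha m_{k-1}$ satisfy
$$
\tilde x_{k+1}=\tilde x_k-\eta\nabla f(x_k)-\eta\xi_k+\eta d_k,\qquad d_k=(I-P_k)m_k-\lambda x_k .\tag{4}
$$
Define
$$
Y_j=\tilde x_{jn_0},\qquad\phi_j=f(Y_j)-f^\star,\qquad e_j=\|\nabla f(Y_j)\|^2+\hat\tau .
$$
From now on, the run is contained and the event of Lemma 2 holds. The sequences $V$ are specified before Lemma 4.

**Lemma 3 (One block).** *We have $\|Y_j-x_{jn_0}\|\le1/2$. For $k$ in block $j$,*
$$
\|\nabla f(x_k)\|+\|x_k-Y_j\|\le C\sqrt{e_j},\qquad\|d_k\|\le C(e_j+\hat\zeta)\quad(k<K).
$$
*For $j<\bar K$,*
$$
\|Y_{j+1}-Y_j\|^2\le Ce_j,\qquad\phi_{j+1}\le\phi_j-ce_j+C\hat\tau.\tag{5}
$$

*Proof.* Until the last step, the constants do not depend on $t_*$. Split $m_k=\bar m_k+\tilde m_k$ into the moving averages of the gradients and of the noise. Let
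$$
\varkappa=1-\min\{\alpha,\beta\}/4,\qquad A_k=\max_{l\le k}\varkappa^{k-l}\|\nabla f(x_l)\| .
$$
Let $G_j\le\Gamma$ be the maximum of $A_k$ over block $j$, and put $G_{-1}=0$.

Summing geometric series gives $\|\bar m_k\|+\|\bar m_{k-1}\|\le CA_k$. For `AdamW`, it also gives
$$
\|I-P_k\|\le\|v_k\|_1^{1/2}/\nu\le C(A_k+s),
$$
and $P_k\succeq cI$ because all stochastic gradients have norm at most $\Gamma+1$. A sum of $n$ consecutive $\tilde m_k$ is an average of shifted sums of the $\xi_k$, so its norm is at most $3s\sqrt n$.

Write $P_l\tilde m_l=\tilde m_l-(I-P_l)\tilde m_l$. For $k$ in block $j$, these bounds give
$$
x_k-x_{jn_0}=-\eta\sum_{l=jn_0}^{k-1}P_l\bar m_l+O(t_*^2G_j+\sqrt{\hat\tau}),\qquad
\tilde x_k-x_k=O(t_*^2G_j+\sqrt{\hat\tau}).\tag{6}
$$
The second estimate is $O(t_*^2)$, which proves the first claim for small $t_*$.

By (6), every gradient in block $j$ is within $C(t_*G_j+\sqrt{\hat\tau})$ of $\nabla f(Y_j)$, and of $\nabla f(Y_{j+1})$ if $j<\bar K$. Also $\varkappa^{n_0}\le Ct_*$. With $N_j=\|\nabla f(Y_j)\|$ and $t_*$ small, we obtain
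$$
G_j\le N_j+\tfrac1{16}(G_{j-1}+G_j)+C'\sqrt{\hat\tau},\qquad
N_{j-1}\le N_j+\tfrac1{16}G_{j-1}+C'\sqrt{\hat\tau}.
$$
These imply $G_j\le2N_j+2C'\sqrt{\hat\tau}$ by induction. Indeed, the hypothesis at $j-1$ and the second inequality give $G_{j-1}\le\frac87(2N_j+4C'\sqrt{\hat\tau})$, which we insert in the first. All the claimed norm bounds follow.

For the descent inequality, unroll $\bar m_l$ back to the start of the block. This gives
$$
\eta\sum_{l=jn_0}^{(j+1)n_0-1}\|\bar m_l-\nabla f(Y_j)\|\le C\eta G_j+Ct_*(t_*G_j+\sqrt{\hat\tau}).
$$
Let $\bar P$ be the average of $P_l$ over these indices, so that $cI\preceq\bar P\preceq I$. Then (6) yields
$$
Y_{j+1}-Y_j=-t_0\bar P\,\nabla f(Y_j)+O(t_*^2N_j+\sqrt{\hat\tau}).
$$
By smoothness, $\phi_{j+1}\le\phi_j-(ct_*-Ct_*^2)N_j^2+CN_j\sqrt{\hat\tau}+C\hat\tau$. Fix $t_*$ small and apply Young's inequality. ∎

**Anchors.** Let $r_0\le1/2$ be a constant, fixed in Lemma 6. For a block $i$ with $h=\phi_i>0$, put
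$$
\varsigma=(h/2)^\theta/\Gamma,\qquad r=\min\{r_0,\ h/(2\varsigma)\}.\tag{7}
$$
Follow the steepest-descent curve from $Y_i$ until $f$ has fallen by $\varsigma r\le h/2$, and call the endpoint $Y_i^-$. By Assumption 2, the slope is at least $\varsigma$ along the way. Hence the curve has length at most $r$ and stays in $\mathcal X$.

The *anchors* of block $i$ are $Y_i$ and $Y_i^-$. For each anchor $y$, we apply Lemma 2 with start $in_0$ and $V_k=U_y(Y_{\lfloor k/n_0\rfloor})$. We set $V_k=0$ whenever this is undefined.

**Roughness.** Bisect an integer interval $[i,k]$ recursively, as evenly as possible, down to intervals of length one. Let $\mathcal T_{ik}$ be the set of all intervals obtained, excluding $[i,k]$ itself. With $n=k-i$, define
$$
W_{ik}=n\hat\zeta+\sum_{j=i}^{k-1}e_j^{\bar\gamma}+\sum_{[l,l']\in\mathcal T_{ik}}\|Y_{l'}-Y_l\|^{1+\gamma},\qquad
\Delta_{ik}=\phi_i-\min_{i\le j\le k}\phi_j .
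$$
By (5),
$$
\sum_{j=i}^{k-1}e_j\le C(\Delta_{ik}+n\hat\tau).\tag{8}
$$

**Lemma 4 (Convex inequality up to roughness).** *Let $i<k\le\bar K$ and $n=k-i$. Let $y$ be an anchor of block $i$, and let $D=\max_{i\le j\le k}\|Y_j-y\|$. Then*
$$
\begin{aligned}
\tfrac12\|Y_k-y\|^2+t_0\sum_{j=i}^{k-1}\big(f(Y_j)-f(y)\big)\le{}&\tfrac12\|Y_i-y\|^2+C(\Delta_{ik}+n\hat\tau)\\
&+CD\big(\|Y_i-y\|^{1+\gamma}+\sqrt{n\hat\tau}+W_{ik}\big).
\end{aligned}
$$

*Proof.* Write $U_j=U_y(Y_j)$ and $R_j=R_y(Y_j)$. By (5),
$$
\tfrac12\|Y_{j+1}-y\|^2-\tfrac12\|Y_j-y\|^2\le\langle U_j,Y_{j+1}-Y_j\rangle-\langle R_j,Y_{j+1}-Y_j\rangle+Ce_j .\tag{9}
$$

*The first inner product.* Expand it using (4). For $l$ in block $j$, Lemmas 1 and 3 and the bound $e_j\le C$ give
$$
\|U_j-U_y(x_l)\|\le C\sqrt{e_j}+CDe_j^{\gamma/2},\qquad|f(x_l)-f(Y_j)|\le Ce_j .
$$
Therefore
$$
\langle U_j,\nabla f(x_l)\rangle\ge f(Y_j)-f(y)-Ce_j-CDe_j^{\bar\gamma}.
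$$
Since $\|U_j\|\le CD$, the terms $d_l$ contribute at most $CD(e_j^{\bar\gamma}+\hat\zeta)$ per block. By Lemma 2, the noise contributes at most $CD\eta s\sqrt{nn_0}\le CD\sqrt{n\hat\tau}$ in total.

*The second inner product.* Splitting $[l,l']$ at $m$ replaces $\langle R_l,Y_{l'}-Y_l\rangle$ by $\langle R_l,Y_m-Y_l\rangle+\langle R_m,Y_{l'}-Y_m\rangle$. Summing the changes over all splits gives
$$
\sum_{j=i}^{k-1}\langle R_j,Y_{j+1}-Y_j\rangle=\langle R_i,Y_k-Y_i\rangle+\sum_{\text{splits}}\langle R_m-R_l,Y_{l'}-Y_m\rangle .
$$
By Lemma 1, the first term has absolute value at most $CD\|Y_i-y\|^{1+\gamma}$. Each split contributes, in absolute value, at most
$$
CD\|Y_m-Y_l\|^\gamma\|Y_{l'}-Y_m\|\le CD\big(\|Y_m-Y_l\|^{1+\gamma}+\|Y_{l'}-Y_m\|^{1+\gamma}\big).
$$
Now sum (9) over $j$ and use (8). ∎

For constants $\varrho\le1\le C_0$, set
$$
\kappa=C_0\big(\hat\zeta+\ell^2\hat\tau^{\bar\gamma}\big).
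$$
Call an interval $[i,k]\subseteq[0,\bar K]$ of length $n\ge1$ *calm* if $n\kappa\le\varrho$ and $n(\phi_j-\phi_{j'})\le\varrho^2$ for all $i\le j\le j'\le k$. Subintervals of a calm interval are calm. The next lemma is the central step.

**Lemma 5 (Calm intervals are diffusive).** *There are constants $C_1,C_2\ge1$ with the following property. For every sufficiently small $\iota>0$, one can choose $\varrho$ and $C_0$ so that every calm interval $[i,k]$ of length $n$ satisfies*

*(a) $W_{ik}\le\iota\big(\sqrt{n\Delta_{ik}}+n\kappa\big)$;*

*(b) $\max_{i\le j\le k}\|Y_j-Y_i\|^2\le C_1n\big(\Delta_{ik}+\hat\tau+\iota^2n\kappa^2\big)$;*

*(c) $\phi_k-\phi_i\le u_n$, where $u_n:=C_2\hat\tau\log_2(2n)+n\kappa^2$.*

*Proof.* We induct on $n$, proving (a), (b) and (c) in that order. Write $\Delta=\Delta_{ik}$.

*Part (a).* Let $[l,l']$ be a proper subinterval of length at most $n'$. Applying (c) from a minimizer of $\phi$ on $[l,l']$ to $l'$ gives $\Delta_{ll'}\le\phi_l-\phi_{l'}+u_{n'}$. Then (b) gives
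$$
\|Y_{l'}-Y_l\|^2\le C_1n'(\phi_l-\phi_{l'}+2u_{n'}).\tag{10}
$$
After $m$ rounds of bisection, where $1\le m\le\lceil\log_2n\rceil$, the interval $[i,k]$ is partitioned into at most $2^m$ proper subintervals of length at most $n_m=2^{1-m}n$. When we sum (10) over this partition, the differences of $\phi$ telescope. Hölder's inequality gives
$$
\begin{aligned}
\sum\|Y_{l'}-Y_l\|^{1+\gamma}&\le2^{m(1-\bar\gamma)}\big(C_1n_m(\Delta+2^{m+1}u_{n_m})\big)^{\bar\gamma}\\
&\le C2^{-m\gamma}\big((n\Delta)^{\bar\gamma}+(n\kappa)^{1+\gamma}\big)+Cn(\ell\hat\tau)^{\bar\gamma}.
\end{aligned}
$$
There are at most $C\ell$ rounds, and none if $n=1$. Also, (8) and Hölder's inequality give $\sum_je_j^{\bar\gamma}\le C(n\Delta)^{\bar\gamma}+Cn\hat\tau^{\bar\gamma}$. Using $\gamma>0$ and calmness, we conclude that
$$
W_{ik}\le C\varrho^\gamma\big(\sqrt{n\Delta}+n\kappa\big)+Cn\kappa/C_0 .
$$
Here $C$ depends on $C_1$ and $C_2$, but not on $\varrho$ or $C_0$. Choosing $\varrho$ small and $C_0$ large proves (a).

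*Part (b).* Let $k'$ attain the maximum, and denote that maximum by $D^2$. We may assume $k'>i$. Apply Lemma 4 and (a) on $[i,k']$ with $y=Y_i$. Since $f(Y_j)-f(y)\ge-\Delta$ and $\iota\le1$,
$$
\tfrac12D^2\le Cn(\Delta+\hat\tau)+CD\big(\sqrt{n\hat\tau}+\sqrt{n\Delta}+\iota n\kappa\big).
$$
This gives (b), with $C_1$ determined by Lemma 4 alone.

*Part (c).* For $n=1$, use (5). Let $n\ge2$. If $\Delta>0$, apply the induction hypothesis from a minimizer $j>i$ of $\phi$ on $[i,k]$; the case $j=k$ is immediate. If $\Delta=0$, then Lemma 4 with $y=Y_i$, together with (a) and (b), gives
$$
\sum_{j=i}^{k-1}(\phi_j-\phi_i)\le Cn(\hat\tau+\iota^2n\kappa^2).
$$
All summands are nonnegative, and at least $n/3$ of the indices satisfy $1\le k-j\le n/2$. For small $\iota$, one of these indices has $\phi_j-\phi_i\le C_2\hat\tau+n\kappa^2/2$. The constant $C_2$ is determined by Lemmas 3 and 4 and by $C_1$. By induction $\phi_k-\phi_j\le u_{n/2}$, and the two bounds add up to $u_n$. ∎

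**Lemma 6 (Progress above the floor).** *There is a constant $C_3$ with the following property. Let $h_*=C_3(\ell\hat\tau+\kappa^{1/\theta})$, suppose $h=\phi_i\ge h_*$, and let $\varsigma,r$ be as in (7). Then $\phi$ falls below $h-\varsigma r/2$ within $Cr/\varsigma$ blocks, unless the run ends first. Until then, $\phi\le2h$.*

*Proof.* We choose the constants in this order: $\iota$ small and $A$ large; then $\varrho,C_0$ from Lemma 5; then $r_0$ small; then $C_3$ large. Put
$$
N=\lceil A(1+r/\varsigma)\rceil,\qquad S=N\varsigma r .
$$
Since $\varsigma\le\Gamma$, we have $S\le2A(\Gamma r_0+r_0^2)\le\varrho^2$ for small $r_0$. Since $\theta>1/2$ and $h\le C$, we have $\varsigma\le Cr$, and so $N\le Cr/\varsigma$.

Note that $\ell\hat\tau\le\kappa$ and $\varsigma r=\min\{\varsigma r_0,h/2\}$. A large $C_3$ therefore makes $\kappa/\varsigma$ and $\ell\hat\tau/(\varsigma r)$ as small as we wish. In particular, we may assume
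$$
N\kappa\le\varrho,\qquad\hat\tau\le\iota^2\varsigma r,\qquad u_n\le\varsigma r/2\quad\text{for }1\le n\le\min\{N,T\}.
$$

Suppose $\phi\ge h-\varsigma r/2$ on $[i,k]$, where $k\le i+N$. We claim that $\phi\le h+\varsigma r/2$ there. If this holds before time $k$, then every drop within $[i,k]$ is at most $\varsigma r$. The interval is then calm, and Lemma 5(c) gives the claim at time $k$. This proves the bound $\phi\le2h$.

Now suppose that $\phi\ge h-\varsigma r/2$ on all of $[i,i+N]$. Apply Lemma 4 with $y=Y_i^-$. Its left side is at least $t_0S/2$. On its right side, we have
$$
r^2\le S/A,\qquad\Delta_{i,i+N}\le S/A,\qquad N\hat\tau\le\iota^2S,\qquad N\kappa\le\sqrt S .
$$
Lemma 5 gives $D\le C\sqrt S$ and $W_{i,i+N}\le2\iota\sqrt S$. Dividing by $S$ yields $t_*\le C(A^{-1/2}+\iota)$, with $C$ independent of $A$, $\iota$ and the later constants. This contradicts the choice of $A$ and $\iota$. ∎

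### A.2 Pro of the Main Theorem

Starting at block $0$, apply Lemma 6 repeatedly while $\phi\ge h_*$, and call each application a stage. A stage from level $h$ to level $h'$ lasts at most
$$
\frac{Cr}{\varsigma}\le\frac{C(h-h')}{\varsigma^2}\le C\int_{h'}^hu^{-2\theta}\,du
$$
blocks. Any stage started at level $h$, finished or not, also lasts at most $Ch^{1-2\theta}$ blocks.

Suppose block $j\ge1$ lies in a stage started at level $h$. Adding these durations gives $j\le Ch^{1-2\theta}$. Hence $\phi_j\le2h\le Cj^{-1/(2\theta-1)}$.

Once $\phi<h_*$, inequality (5) shows that it can cross $h_*$ again only to a value at most $2h_*$, for $C_3$ large. Lemma 6 then keeps it at most $4h_*$ until it returns below $h_*$. Therefore
$$
\phi_j\le Cj^{-1/(2\theta-1)}+4h_*\qquad(1\le j\le\bar K).
$$

A gradient step of size $1/(2\Gamma)$ from $Y_{\bar K}$ stays in $\mathcal X$, so $\|\nabla f(Y_{\bar K})\|^2\le C\phi_{\bar K}$. Lemma 3 now gives
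$$
f(x_K)-f^\star\le\phi_{\bar K}+Ce_{\bar K}\le C(\phi_{\bar K}+\hat\tau).
$$
If $\bar K\ge1$, then $\bar K\ge c\eta K$. If $\bar K=0$, then $\eta K\le1$ and the theorem follows from $f-f^\star\le C$.

Finally, $\kappa\le C\ell^3(\tau^{\bar\gamma}+\zeta)$ and $\ell\hat\tau\le C\ell^3(\tau+\zeta^2)$. Since $1/\theta<2$ and $\tau,\zeta\le1$, we obtain $h_*\le C\ell^6(\tau^\omega+\zeta^{1/\theta})$. ∎

### A.3 Error Floor and Scaling Rule

*Proof of Corollary 1.* By (2),
$$
1-b=a(2\theta-1).\tag{11}
$$
Thus $(\eta K)^{-1/(2\theta-1)}$, $\tau^\omega$ and $\bar\lambda^{1/\theta}$ are all $O(T^{-a})$. So is $B^{-1/\theta}$, because $\omega\le1/\theta$.

If $\theta\ge\bar\gamma$, then $a\le b$ and $2\theta a=(1+\gamma)b$, so (11) gives $b=(1+a)/(2+\gamma)$. If $\theta\le\bar\gamma$, then $a=b=1/(2\theta)\ge1/(1+\gamma)$, which implies $a\ge(1+a)/(2+\gamma)$. ∎

## B Lower Bounds for SGDM and AdamW

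Constants in this appendix depend only on $\gamma$ and $\theta$. The instance is a valley with a sequence of slight narrowings. Noise across the valley pushes the iterate away from each narrowing.

### B.1 Building Blocks

Let $H$ solve $H'=-\min\{H,1\}^\theta$ with $H(0)=1$, extended by zero if it reaches zero. Then $H$ is convex with infimum $0$. The slope $\varsigma(p):=-H'(p)$ is nonincreasing, $\theta$-Lipschitz, and equal to $1$ for $p\le0$.

Write $x=(p,q)$, and set
$$
F(z_1,z_2)=H(z_1)+\tfrac12z_2^2,\qquad\mathcal X=\{p\ge-3,\ |q|\le3\}.
$$
Each token adds independent $\mathcal N(0,\sigma^2/4)$ noise to the $q$-coordinate of the gradient. Assumption 3 holds, with expectation $\sqrt2$.

If $\theta\le\bar\gamma$, let $z$ be the identity. If $\theta>\bar\gamma$, let
$$
\psi(t)=\frac t{1+t^2},\qquad w(t)=t\psi(t).
$$
Fix a smooth function $\chi$ with $0\le\chi'\le1$ that vanishes on $(-\infty,1]$, has $\chi'=1$ on $[2,4]$, and is constant on $[5,\infty)$. Let $c_1\le1$ be the universal constant of Lemma 8, and let $\rho_0$ be small. For $n\ge0$, put
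$$
\rho_n=2^{-n}\rho_0,\qquad\varsigma_n=c_1\rho_n^{1+\gamma}/4 .
$$
Define $\bar p_n>0$ by $\varsigma(\bar p_n)=\varsigma_n$, so that $H(\bar p_n)=\varsigma_n^{1/\theta}$. Then $\bar p_{n+1}-\bar p_n\ge c\varsigma_n^{1/\theta-1}$. Since $(1+\gamma)(1/\theta-1)<1$, this is at least $5\rho_n$ when $\rho_0$ is small. The network is
$$
z(p,q)=\Big(p,\ q+\sum_{n\ge0}S_n(p,q)\Big),\qquad
S_n=\rho_n^{1+\gamma}\,\chi\Big(\frac{p-\bar p_n}{\rho_n}\Big)\psi\Big(\frac q{\rho_n}\Big).
$$

**Lemma 7 (Properties of the instance).** *Fix $\iota\in(0,1/2]$. For small $\rho_0$, Assumptions 1, 2 and 4 hold, $\nabla f$ is globally Lipschitz, $f^\star=0$, and*
$$
|\partial_qf-q|\le\iota|q|,\qquad0\le\partial_pf+\varsigma(p)\le1 .
$$
*If $\theta>\bar\gamma$ and $p-\bar p_n\in[2\rho_n,4\rho_n]$, then $\partial_pf\ge-\varsigma_n+\rho_n^{1+\gamma}w(q/\rho_n)$.*

*Proof.* We treat $\theta>\bar\gamma$; the other case is the same with all $S_n=0$. We have
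$$
|S_n|\le C\rho_n^\gamma|q|,\qquad\|\nabla S_n\|\le C\rho_n^\gamma,\qquad
\|\nabla^2S_n\|\le\frac{C\rho_n^{\gamma-1}}{1+|q|/\rho_n}.
$$
Each $S_n$ has the sign of $q$. Thus $z_2$ has the sign of $q$, and
$$
|q|\le|z_2|\le(1+C\rho_0^\gamma)|q|,\qquad\|J-I\|\le C\rho_0^\gamma .
$$
This gives the conditioning of $J$ and the bound on $\partial_qf=z_2\,\partial_qz_2$.

For $\gamma<1$, the Hölder bound follows from $\sum_n\min\{\rho_n^\gamma,\rho_n^{\gamma-1}t\}\le Ct^\gamma$. For $\gamma=1$, the second derivatives that involve $p$ are bounded and have disjoint supports. The remaining ones satisfy
$$
\sum_n|\partial_q^2S_n|\le C\sum_n\min\{|q|/\rho_n,\ \rho_n/|q|\}\le C .
$$

For every truncation of the series, the Hessian $\nabla z_2\nabla z_2^\top+z_2\nabla^2z_2$ of $z_2^2/2$ is bounded by $C+C\sum_n\rho_n^\gamma$. Passing to the limit shows that $\nabla f$ is globally Lipschitz. On $\mathcal X$, both $H$ and $z_2$ are bounded. Hence $\nabla f$ is bounded there, and
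$$
\|\nabla f\|\ge c(\varsigma(p)+|z_2|)\ge cf^\theta .
$$

Finally, $\partial_pf+\varsigma(p)=z_2\sum_n\partial_pS_n$, and at most one term is nonzero. That term lies between $\rho_n^{1+\gamma}\chi'((p-\bar p_n)/\rho_n)\,w(q/\rho_n)$ and twice this value. ∎

### B.2 The Noisy Coordinate

We now consider `SGDM`. Note that $\eta\le\alpha/16$.

**Lemma 8.** *There are universal constants $\iota,c_1,C_4>0$ with the following property. If $|\partial_qf-q|\le\iota|q|$, then with probability at least $0.98$, we have $\max_k|q_k|\le C_4\sqrt{\tau\log T}$ and*
$$
\eta\sum_{k=i}^{j-1}w(q_k/\sqrt\tau)\ge c_1t\qquad\text{whenever }0\le i<j\le K\text{ and }t:=\eta(j-i)\ge C_4\log T .
$$
*If $\partial_qf=q$ and $\eta K\ge5$, then $q_K$ is a centered Gaussian with variance at least $\tau/320$.*

*Proof.* Write $\partial_qf(x_k)=q_k+r_k$. Eliminating the momentum gives, with $q_{-1}=q_0=0$,
$$
q_{k+1}-(2-\alpha-\eta\lambda-\eta\alpha)q_k+(1-\alpha)(1-\eta\lambda)q_{k-1}=-\eta\alpha(r_k+\xi_k).
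$$
The characteristic roots are $1-w_1$ and $1-w_2$, where
$$
w_1+w_2=\alpha+\eta\lambda+\eta\alpha,\qquad w_1w_2=\eta\alpha(1+\lambda).
$$
Since $\eta\le\alpha/16$ and $\lambda\le1$, these numbers are real, with $w_2\in[\alpha/2,9\alpha/8]$ and $w_1\in[8\eta/9,4\eta]$. The root $1-w_1$ is positive and the product of the roots is nonnegative, so both roots are nonnegative. Thus
$$
q_{k+1}=-\sum_{n=0}^kh_n(r_{k-n}+\xi_{k-n}),\qquad h_n=\eta\alpha\sum_{l=0}^n(1-w_1)^l(1-w_2)^{n-l}\in[0,2\eta].
$$
The total mass of $(h_n)$ is $1/(1+\lambda)\in[1/2,1]$. After normalization, its mean is at most $1/w_1+1/w_2\le2/\eta$. By Markov's inequality, mass at least $1/4$ lies on $n\le4/\eta$. Cauchy–Schwarz then gives $\sum_{n\le4/\eta}h_n^2\ge\eta/80$.

Let $q^\circ$ be the Gaussian process obtained by omitting the terms $r_k$. Its variance is always at most $\tau/2$, and it is at least $\tau/320$ when $\eta k\ge5$. This proves the last claim.

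Since $|r_k|\le\iota|q_k|$, we have $\max|q_k|\le2\max|q_k^\circ|$. This is at most $C\sqrt{\tau\log T}$ with probability at least $0.99$. Next, use $\sum_n(n+1)h_n\le3/\eta$ to obtain
$$
\eta\sum_{k=i}^{j-1}|q_k-q_k^\circ|\le\iota\Big(\eta\sum_{k=i}^{j-1}|q_k|+3\max_k|q_k|\Big).
$$
Substitute $|q_k|\le|q_k^\circ|+|q_k-q_k^\circ|$ in the sum on the right and rearrange. As $w$ is 1-Lipschitz, we get
$$
\eta\sum_{k=i}^{j-1}w(q_k/\sqrt\tau)\ge Z-C\sqrt{\log T},\qquad
Z:=\eta\sum_{k=i}^{j-1}\big[w(q^\circ_k/\sqrt\tau)-2\iota|q_k^\circ|/\sqrt\tau\big].
$$
For small universal $\iota$ and $c_1$, the variance bounds give $\mathbb EZ\ge3c_1t-C$.

Convolution with $(h_n)$ has $\ell_2$ operator norm at most one. Hence $Z$ is a $\sqrt t$-Lipschitz function of the standardized noise variables. Gaussian concentration gives $\Pr(Z\le\mathbb EZ-c_1t)\le e^{-c_1^2t/2}$. A union bound over $i$ and $j$ finishes the proof when $C_4$ is large. ∎

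### B.3 Lower Bound for Function Suboptimality

*Proof of Theorem 2.* Let $m_k$ now denote the $p$-coordinate of the momentum, and write $p^+=\max\{p,0\}$.

**Speed along the valley.** We claim that, for all $k$,
$$
-m_k\le2\varsigma(p_k),\qquad p_{k+1}\le p_k^++2\eta\varsigma(p_k),\qquad\varsigma(p_{k+1})\ge(1-\alpha/16)\varsigma(p_k).\tag{12}
$$
The first inequality holds at $k=0$. At any $k$ it implies the other two, because $\varsigma$ is nonincreasing and $\theta$-Lipschitz, with $\varsigma(p^+)=\varsigma(p)$. These in turn give
$$
-m_{k+1}\le2(1-\alpha)\varsigma(p_k)+\alpha\varsigma(p_{k+1})\le2\varsigma(p_{k+1}),
$$
which proves the claim.

Let $H_k=H(p_k^+)\le1$. By convexity and (12), $H_{k+1}\ge H_k-2\eta H_k^{2\theta}$. So $H_k^{1-2\theta}$ increases by at most $C\eta$ per step, and
$$
f(x_K)\ge H_K\ge c(1+\eta K)^{-1/(2\theta-1)}.\tag{13}
$$
It remains to obtain the second term of (3).

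**The case $\theta\le\bar\gamma$.** Here $\omega=1$. If $\eta K<5$, then (13) is already a constant. Otherwise, Lemma 8 gives $f(x_K)\ge q_K^2/2\ge c\tau$ with probability at least $0.9$.

**The case $\theta>\bar\gamma$.** Work on the event of Lemma 8. Let $n$ be the first index such that
$$
\rho:=\rho_n\le\min\{\sqrt\tau,\ (C_4\log T)^{-1/\gamma}\}.
$$
We show that the iterates never pass the $n$-th narrowing.

Suppose that $j$ is the first time with $p_j>\bar p_n+4\rho$. Let $i-1$ be the last earlier time with $p_{i-1}\le\bar p_n+2\rho$. By (12), $\varsigma(p_{i-1})\le2\varsigma(p_i)\le2\varsigma_n$. Therefore
$$
p_i\le\bar p_n+3\rho,\qquad-m_{i-1}\le4\varsigma_n .
$$
For $i\le k<j$, we have $p_k-\bar p_n\in[2\rho,4\rho]$, and each step advances by at most $2\eta\varsigma_n$. Consequently,
$$
t:=\eta(j-i)\ge\frac\rho{2\varsigma_n}\ge\rho^{-\gamma}\ge C_4\log T .
$$
Since $\rho\le\sqrt\tau$, we have $w(q/\rho)\ge w(q/\sqrt\tau)$. Lemmas 7 and 8 then give
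$$
\eta\sum_{k=i}^{j-1}\partial_pf(x_k)\ge-\varsigma_nt+c_1\rho^{1+\gamma}t=3\varsigma_nt .
$$
The last step moves forward, so $m_{j-1}<0$. Weight decay can only decrease a positive $p_k$. Summing the momentum recursion, we obtain
$$
0<p_j-p_i\le-\eta\sum_{k=i}^{j-1}m_k
=-\eta\sum_{k=i}^{j-1}\partial_pf(x_k)+\eta\frac{1-\alpha}\alpha(m_{j-1}-m_{i-1})
\le-3\varsigma_nt+\frac{\varsigma_n}4<0,
$$
a contradiction.

Hence $p_K\le\bar p_{n+1}$, and $f(x_K)\ge\varsigma_{n+1}^{1/\theta}\ge c\rho^{2\omega}$. The choice of $n$ gives $\rho^2\ge c\min\{\tau,(\log T)^{-2/\gamma}\}$. Together with (13), this proves (3).

**Containment.** We always have $m_k\le1$. While $p_k<0$, we have $\partial_pf<0$, so the positive part of $m_k$ shrinks at least by the factor $1-\alpha$ per step. Thus $p_k\ge-\eta/\alpha\ge-1$. If $\tau\log T\le c$, Lemma 8 also gives $|q_k|\le1$. The ball of radius two around each iterate then lies in $\mathcal X$.

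**AdamW.** Let $E\in\mathbb R^{2D\times2}$ have two columns with disjoint supports, each with $D$ entries equal to $D^{-1/2}$. Use the network $x\mapsto z(E^\top x)$, the noise $E\xi_k$, and the region $\{x:E^\top x\in\mathcal X\}$. The assumptions hold with the same constants.

The iterates stay in the range of $E$. There they coincide with the two-dimensional `AdamW` iterates with stability constant $\nu\sqrt D$.

For $T\le T_{\max}$, with probability at least $0.99$ all noise variables are bounded by a constant depending on $T_{\max}$ and $\sigma$. Since $\nabla f$ is globally Lipschitz, all iterates and gradients are then bounded uniformly in $D,\eta,B,\lambda$. Thus $P_k=I+O(D^{-1/2})$. By induction on $k$, the iterates differ from those of `SGDM` by $O(D^{-1/2})$, again uniformly.

The right side of (3) is bounded away from zero for $T\le T_{\max}$. Taking $D$ large and decreasing $c$ completes the proof. ∎

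*Proof of Corollary 2.* Use $\eta K\le T\eta/B$ and (11). If $\eta/B\le T^{-b}$, the first term of (3) is $\gtrsim T^{-a}$. Otherwise the second term is.

If the gap is $\lesssim T^{-a}$ with probability above $1/4$, then both terms are $\lesssim T^{-a}$. The first forces $\eta/B\gtrsim T^{-b}$, and the second forces $\eta/B\lesssim T^{-b}$. Since $\eta\le1$, this gives $B\lesssim T^b$.

For $\theta=1$ and $B\propto T^{2/3}$, the first term is $\gtrsim T^{-1/3}$. ∎
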